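\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Synchrony from an Energy Balance:\\
An Elementary Proof for Linearized Networks of Identical Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bamieh and Gayme measured the resistive cost of synchronizing a power
network by the squared $H^2$ norm of its linearized swing dynamics. For
a connected network of $N$ identical generators with damping $\beta$,
whose lines share one resistance-to-reactance ratio $\alpha$, this cost
is $\alpha(N-1)/(2\beta)$. We give an elementary proof. The
instantaneous loss is $\alpha/(2\beta)$ times the rate of decrease of an
explicit sum of squares, and after a unit impulse at any generator this
sum falls from $1$ to $1/N$. The argument includes the proof that the
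network synchronizes. It uses no eigenvalues, inverts no matrix and
solves no Lyapunov equation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Generators that have been pushed out of phase regain synchrony by
exchanging power, and the lines that carry this power dissipate part of
it. Bamieh and Gayme~\cite{BG} called the dissipated amount the price of
synchrony and expressed it as the squared $H^2$ norm of the linearized
swing equations. They considered $N$ identical generators with damping
$\beta$, on a connected network whose lines all have the
resistance-to-reactance ratio $\alpha$. They found that the price is
$\alpha(N-1)/(2\beta)$ for every such network. Unequal line ratios were
later treated in~\cite{TBG,SM}.

The derivations known to us follow three routes. The first is modal.
In~\cite{BG} the Laplacians are diagonalized, a Lyapunov equation is
solved for each mode, and the marginal mode is shown to be unobservable.
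More general modal formulas appear in~\cite{CJ,PM}. The second route
works with the blocks of the observability Gramian. Its shortest version
known to us is that of Poolla, Bolognani and
D\"orfler~\cite[Lemma~1, Theorem~2]{PBD}. They derive a Lyapunov
equation with a side constraint, multiply one block by the pseudoinverse
of the Laplacian, and compare traces. The third route finds the
stationary covariance under white noise, as in~\cite{Wang}, and amounts
to the classical equipartition of energy. Here the covariance can be
guessed, but justifying the guess requires removing the marginal mode
and knowing that the reduced Lyapunov equation has a unique solution.
All three routes need the stability of the remaining modes as a separate
input.

This paper proves the formula by differentiating two scalar functions
along one trajectory. The first derivative shows that the loss is an
exact differential. The two together show that the network synchronizes,
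so no stability result has to be imported. The marginal mode needs no
separate treatment, and no diagonalization, pseudoinverse or Gramian
theory is used. The proof also explains why the topology drops out. An
impulse deposits one unit of a conserved quantity at one node, the
network spreads it evenly, and the loss depends only on the initial and
final distributions.

The ingredients are old. The variable $\dot\theta+\beta\theta$ used
below is Li\'enard's~\cite{Lienard}. Adding the square of such a
combination to the potential energy is a standard way to bound
convergence rates of damped gradient systems, see e.g.\ \cite{SBC}
and~\cite[Appendix~A.3]{SDR}. Related Lyapunov functions for swing
equations appear in~\cite{VT}. The closest argument in spirit
is~\cite[Theorem~3]{PBD}, where the mechanical energy gives the exact
value of a different cost, the primary control effort. Our contribution
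is the short derivation of the resistive losses from these ingredients.
We do not claim the resulting formulas as new. Some of the works above
also allow non-identical generators, which we do not treat.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:performance}
contains the proof, which ends in the main result~\eqref{eqn:main}, and
then relates it to the disturbance scenarios of~\cite{BG}.
Section~\ref{sec:examples} checks the result on explicit solutions, and
Section~\ref{sec:conclusions} concludes. The Appendix recovers two
auxiliary statements of~\cite{BG}. Neither is needed
for~\eqref{eqn:main}.

\section{Problem Formulation}
\label{sec:setup}

Let $N$ generators occupy the nodes of a connected undirected graph.
Each line $\{i,k\}\in\mathcal{E}$ has susceptance $b_{ik}>0$ and
conductance $g_{ik}\ge 0$. We write $^*$ for the transpose, $|\cdot|$
for the Euclidean norm, $e_i$ for the coordinate vectors and $\one$ for
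the vector of ones. The Laplacians $L_B$ and $L_G$ are the real
symmetric matrices defined by
\begin{equation}
\label{eqn:laplacians}
\begin{aligned}
\theta^*L_B\theta&=\sum_{\{i,k\}\in\mathcal{E}}b_{ik}(\theta_i-\theta_k)^2,\\
\theta^*L_G\theta&=\sum_{\{i,k\}\in\mathcal{E}}g_{ik}(\theta_i-\theta_k)^2.
\end{aligned}
\end{equation}
In particular $L_B\one=L_G\one=0$.

As in~\cite{BG}, every generator has unit inertia and damping $\beta>0$.
The system $H$ from the disturbance $w$ to the output $y$ is
\begin{equation}
\label{eqn:system}
\ddot\theta+\beta\dot\theta+L_B\theta=w,\qquad y=L_G^{1/2}\theta,
\end{equation}
where $\theta(t)\in\mathbb{R}^N$ collects the phase angles. The quantity
$|y|^2=\theta^*L_G\theta$ is the power dissipated in the lines, in the
small-angle approximation. Except in the Appendix, we assume that the
ratio $g_{ik}/b_{ik}=r_{ik}/x_{ik}$ of resistance to reactance has the
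same value $\alpha=r/x$ on all lines, so that
\begin{equation}
\label{eqn:ratio}
L_G=\alpha L_B .
\end{equation}

\section{System Performance}
\label{sec:performance}

An impulse $w=v\,\delta(t)$ with $v\in\mathbb{R}^N$, applied to the
system at rest, produces the solution of
\begin{equation}
\label{eqn:free}
\ddot\theta+\beta\dot\theta+L_B\theta=0,\qquad
\theta(0)=0,\quad\dot\theta(0)=v .
\end{equation}
Let $J(v):=\int_0^\infty\theta^*L_G\theta\,dt$ be the total loss along
this solution. The squared $H^2$ norm is the energy of the impulse
response, that is,
\begin{equation}
\label{eqn:h2}
\|H\|_2^2=\sum_{i=1}^N J(e_i).
\end{equation}
We do not assume in advance that these quantities are finite.

\subsection*{$H^2$ Norm Calculation}

Along the solution of~\eqref{eqn:free}, put
\[
p:=\dot\theta+\beta\theta,\qquad U:=\theta^*L_B\theta ,
\]
so that $\dot p=-L_B\theta$ and $\dot U=2\dot\theta^*L_B\theta$. The
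nonnegative functions
\[
F:=|p|^2+U,\qquad E:=|\dot\theta|^2+U
\]
then satisfy
\begin{align}
\dot F&=2(\dot\theta-p)^*L_B\theta=-2\beta U,\label{eqn:F}\\
\dot E&=2\dot\theta^*(\ddot\theta+L_B\theta)=-2\beta|\dot\theta|^2.
\label{eqn:E}
\end{align}
By~\eqref{eqn:F}, integrating $U$ only requires the final value of $F$.

The function $E$ is nonincreasing, and adding the two identities gives
$\dot E+\dot F=-2\beta E$. Hence
\[
2\beta t\,E(t)\le 2\beta\int_0^tE(\tau)\,d\tau\le E(0)+F(0).
\]
Thus $E\to0$ as $t\to\infty$, which means that $\dot\theta\to0$ and
$U\to0$. By~\eqref{eqn:laplacians}, $\theta_i-\theta_k\to0$ across every
line. So $p_i-p_k\to0$ across every line, and by connectivity for every
pair of nodes. The mean of the entries of $p$ is constant, because
$\one^*\dot p=-\one^*L_B\theta=0$. Every entry of $p$ therefore tends to
the initial mean $\bar v:=\one^*v/N$.

It follows that $F$ starts at $|v|^2$ and tends to $N\bar v^2$.
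Integrating~\eqref{eqn:F} yields
\begin{equation}
\label{eqn:balance}
2\beta\int_0^\infty\theta^*L_B\theta\,dt=|v|^2-N\bar v^2 .
\end{equation}
For $v=e_i$ the right side is $1-1/N$, so~\eqref{eqn:ratio} gives
$J(e_i)=\frac{\alpha}{2\beta}(1-\frac1N)$. Summing over $i$ proves the
theorem of Bamieh and Gayme: \emph{for the system~\eqref{eqn:system} on
any connected network with $\beta>0$ and a common line ratio $r/x$,}
\begin{equation}
\label{eqn:main}
\boxed{\;\|H\|_2^2=\frac{1}{2\beta}\,\frac{r}{x}\,(N-1).\;}
\end{equation}

\begin{rem}
\label{rem:factor}
The calculation in the arXiv version of~\cite{BG} ends with
exactly~\eqref{eqn:main}, but its boxed summary, equation~(13) there,
omits the factor $1/2$. The first example in Section~\ref{sec:examples}
confirms that the omission is a misprint.
\end{rem}

\begin{rem}
\label{rem:inertia}
A common inertia $M>0$ is covered by dividing the swing equation by $M$.
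This replaces $\beta$, $L_B$ and $\alpha$ by $\beta/M$, $L_B/M$ and
$\alpha M$, so the loss for a given initial velocity is multiplied by
$M^2$. A unit impulse now produces the velocity $e_i/M$,
and~\eqref{eqn:main} is unchanged.
\end{rem}

\subsection*{$H^2$ Norm Interpretations}

Under~\eqref{eqn:ratio}, the balance~\eqref{eqn:balance} gives the cost
of each individual impulse,
\begin{equation}
\label{eqn:single}
J(v)=\frac{\alpha}{2\beta}\sum_{i=1}^N(v_i-\bar v)^2 .
\end{equation}
This formula can also be extracted from the modal calculations
in~\cite{BG,CJ}. The three scenarios of~\cite{BG} now read as follows.

\emph{(a) Persistent noise.} Let $w$ be white noise of unit intensity,
and start the system at rest. If $y^{(i)}$ is the output for a unit
impulse at node $i$, the It\^o isometry gives
\[
\mathbb{E}|y(t)|^2=\sum_{i=1}^N\int_0^t|y^{(i)}(\tau)|^2\,d\tau .
\]
The expected dissipated power therefore increases to~\eqref{eqn:main}.

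\emph{(b) Random initial velocities.} Let $w=0$ and $\theta(0)=0$, and
let $v=\dot\theta(0)$ satisfy $\mathbb{E}[vv^*]=I$. Then
$\mathbb{E}|v|^2=N$ and $\mathbb{E}[N\bar v^2]=1$, so the expected total
loss is~\eqref{eqn:main}.

\emph{(c) One impulse at each generator.} The sum of the $N$ losses
is~\eqref{eqn:main} by~\eqref{eqn:h2}. Each generator contributes the
same share, wherever it lies in the graph.

\section{Examples}
\label{sec:examples}

Both examples have $\beta=2$ and can be solved by hand. First join two
generators by a line with $b_{12}=1/2$ and $g_{12}=\alpha/2$. A unit
impulse at either node gives $\theta_1-\theta_2=\pm te^{-t}$. Hence
\[
\|H\|_2^2=2\cdot\frac{\alpha}{2}\int_0^\infty t^2e^{-2t}\,dt
=\frac{\alpha}{4}.
\]
This agrees with~\eqref{eqn:main}, including the factor discussed in
Remark~\ref{rem:factor}.

Next take three generators, unit susceptances and $v=e_1-e_3$. On the
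path $1$--$2$--$3$ we have $L_Bv=v$ and $\theta=te^{-t}v$, so
\[
J(v)=2\alpha\int_0^\infty t^2e^{-2t}\,dt=\frac{\alpha}{2}.
\]
On the triangle we have $L_Bv=3v$ and
$\theta=e^{-t}\sin(\sqrt2\,t)\,v/\sqrt2$, so
\[
J(v)=3\alpha\int_0^\infty e^{-2t}\sin^2(\sqrt2\,t)\,dt=\frac{\alpha}{2}.
\]
One response is critically damped and the other oscillates, and both
incur the loss~\eqref{eqn:single}.

The simulations in~\cite{BG} likewise report equal losses on a path and
a complete graph for the same sampled initial velocity. Equality of
$H^2$ norms guarantees this only on average.
Equation~\eqref{eqn:single} and Remark~\ref{rem:inertia} show that it
holds for every sample.

\section{Conclusions}
\label{sec:conclusions}

In a connected linearized network of identical generators with a common
line ratio, the resistive loss is an exact time derivative. After an
impulse, its integral is $\alpha/(2\beta)$ times the drop in
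$|\dot\theta+\beta\theta|^2$ as this vector relaxes to its mean. The
graph governs the course of the relaxation but has no effect on its
endpoints. Each of the $N$ unit impulses produces a drop of $1-1/N$, and
this accounts for the factor $N-1$ in the price of synchrony.

\section*{Appendix}

\subsection*{Proof of the formula for unequal line ratios}

The balance~\eqref{eqn:balance} does not involve $L_G$, and it also
gives the known formula for arbitrary conductances~\cite{TBG,SM,PBD}.
Write the solution of~\eqref{eqn:free} as $\theta(t)=\Theta(t)v$, and
let $\Pi:=I-\one\one^*/N$. Since~\eqref{eqn:balance} holds for all $v$,
polarization gives
\[
2\beta\int_0^\infty\Theta^*L_B\Theta\,dt=\Pi ,
\]
with absolute convergence in each entry. The function $\Theta$ is
entire, and by~\eqref{eqn:free} its Taylor coefficients at $0$ are
polynomials in $L_B$. So $\Theta$ is symmetric and commutes with $L_B$.
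By connectivity, the pseudoinverse $L_B^\dagger$ satisfies
$L_B^\dagger L_B=\Pi$ and $L_B^\dagger\Pi=L_B^\dagger$. Since
$L_G=L_G\Pi=L_GL_B^\dagger L_B$, we obtain
\begin{align*}
\|H\|_2^2&=\int_0^\infty\tr(L_G\Theta^2)\,dt\\
&=\tr\Big(L_GL_B^\dagger\int_0^\infty\Theta^*L_B\Theta\,dt\Big)
=\frac{\tr(L_GL_B^\dagger)}{2\beta}.
\end{align*}
Suppose that the Laplacians share an orthonormal eigenbasis starting
with $\one/\sqrt N$, with eigenvalues $\lambda_n^B$ and $\lambda_n^G$.
The last expression is then
$\frac{1}{2\beta}\sum_{n=2}^N\lambda_n^G/\lambda_n^B$, which is the
intermediate formula of~\cite{BG}.

\subsection*{Proof of input-output stability}

We have shown that the impulse response of~\eqref{eqn:system} is square
integrable. By the Cauchy--Schwarz inequality, each entry of its Laplace
transform has modulus at most $\|H\|_2/\sqrt{2\operatorname{Re}s}$ for
$\operatorname{Re}s>0$. These entries are strictly proper rational
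functions. A pole at $s_0$ with $\operatorname{Re}s_0\ge0$ would force
growth of order at least $1/\varepsilon$ at $s_0+\varepsilon$ as
$\varepsilon\downarrow0$, contrary to the bound. All poles of $H$
therefore lie in the open left half-plane.

\end{document}
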